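# WHY DOES THE SUFFICIENT SUBSPACE MOVE? SHORT PROOFS FOR MULTISCALE DIFFUSION INTERFACES

Claude

*Autonomous unpublished manuscript*

## Abstract

Anonymous (2027) proved that the smallest linear measurement preserving a coarse Gaussian denoiser changes with the signal-to-noise ratio (SNR), unless the data covariance leaves the target subspace invariant. They also realized this moving measurement by a three-tap filter in a Haar model. We give simpler, self-contained proofs of both theorems at full strength. Each proof multiplies the measurement by the noisy covariance, which makes the condition for sufficiency affine in the SNR. The first theorem then follows by subtracting two vectors, with no spectral argument. The second follows by applying one matrix to four explicit vectors, a calculation that gives existence and uniqueness together. A dimension count yields the strict conditioned-versus-static separation in both settings without evaluating any risk.

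## 1 Introduction

A diffusion denoiser estimates the noise in an observation

$$x_t=a_tx_0+b_t\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),$$

at many values of the SNR $\tau=a_t^2/b_t^2$ (Ho et al., 2020). The coarse branch of a U-Net receives only a compressed observation. Anonymous (2027), called the *source paper* below, measures the cost of compression by the resulting increase in Bayes risk, the *predictive sufficiency gap*.

The source paper's main result has a general part and a constructive part. Its Theorem 2 states that, for Gaussian data with generic covariance, different SNRs require different measurement subspaces of the target's dimension. Its Theorem 3 finds the unique filter in a three-tap family that realizes the required subspace in an $8\times8$ model. The first proof compares the eigenspaces of the covariance with those of a rational function of it. The second solves a Fourier alias equation and then supplies a circulant change of coordinates for the converse. We ask: *can both results be read directly from the normal equations?*

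The answer has three steps. First, for data covariance $\Sigma$ and target subspace $T$, a vector $v$ lies in the sufficient subspace exactly when

$$v+\tau\Sigma v\in T.$$

A line that meets a subspace twice lies inside it, and this proves the general theorem. Second, testing the same condition on four vectors proves the three-tap theorem. Third, every static measurement of the target's dimension misses a direction in the span of two distinct sufficient subspaces, which bounds its aggregate gap away from zero. The theorems belong to the source paper, and our contribution is the proofs. None of its results is assumed.

## 2 Related Work

**Multiscale interfaces.** The source paper builds on the U-Net framework of Williams et al. (2023). It is the closest earlier work and contains the only previous proofs of these two theorems that we know. We take from it the model, the statements, the count of exceptional covariances, the Kronecker reduction to one dimension, and the pre-versus-post argument.

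**Linear sufficiency and invariant subspaces.** Kruskal (1968) characterized the equality of Gauss–Markov and least-squares estimators by invariance of a subspace under the covariance. Baksalary & Kala (1981) characterized linear maps that preserve best linear unbiased estimators. Spantini et al. (2016) and Giraldi et al. (2017) study optimal reductions of linear Gaussian models. Lemma 1 below is a standard calculation of this kind, and its criterion is Proposition 1 of the source paper.

**Shifted matrices and pencils.** Cambier & Sarkar (2020) prove a related statement for invertible Hermitian $A$: the minimizer of $\|(A+\omega I)^{-1/2}(b-Ax)\|$ over a subspace is independent of $\omega$ for every $b$ exactly when the subspace is $A$-invariant. Our subtraction step is a familiar fact about matrix pencils: if two members map one subspace into another, then all members do. This is the setting of deflating subspaces (Stewart, 1972), and we claim only its application here.

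## 3 Predictive Sufficiency of Linear Interfaces

### 3.1 The Gap as a Least-Squares Residual

Let $x_0\sim\mathcal N(0,\Sigma)$ and $\varepsilon\sim\mathcal N(0,I_d)$ be independent, with $\Sigma$ symmetric positive definite (SPD). Dividing $x_t$ by $b_t>0$ changes no Bayes risk, so we work with

$$z_\tau=\sqrt\tau\,x_0+\varepsilon,\qquad C_\tau=\operatorname{Cov}(z_\tau)=I+\tau\Sigma,\qquad \tau>0.$$

The target is $Y=L^\top\varepsilon$, where $L^\top L=I_m$. Put

$$T=\operatorname{col}(L),\qquad P_T=LL^\top,\qquad V_\tau=C_\tau^{-1}L,\qquad S_\tau=\operatorname{col}(V_\tau).$$

Both $T$ and $S_\tau$ have dimension $m$. A *measurement* is any real matrix $M$ with $d$ rows. Its gap is

$$\Delta_\tau(M)=\inf_g\mathbb E\|Y-g(M^\top z_\tau)\|^2-\inf_f\mathbb E\|Y-f(z_\tau)\|^2\ \ge 0,$$

where $f$ and $g$ range over all measurable predictors.

**Lemma 1 (Zero-gap criterion).** *For every measurement $M$,*

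$$\Delta_\tau(M)=\min_G\mathbb E\|(V_\tau-MG)^\top z_\tau\|^2, \tag{1}$$

*where $G$ ranges over matrices of compatible size. If $\operatorname{rank}M\le m$, then*

$$\Delta_\tau(M)=0\iff\operatorname{col}(M)=S_\tau\iff\operatorname{col}(C_\tau M)=T. \tag{2}$$

The last condition contains no inverse and drives both main proofs. Appendix A.1 proves the lemma.

### 3.2 Dependence on the SNR

A *schedule* is a list of distinct SNRs $\tau_1,\dots,\tau_n$, $n\ge2$, with weights $w_k>0$.

**Theorem 1 (Moving sufficient subspace; source Theorem 2).** *For any distinct $\sigma,\tau>0$,*

$$S_\sigma=S_\tau\iff\Sigma T\subseteq T\iff P_T\Sigma(I-P_T)=0.$$

*The covariances satisfying these conditions form a set of codimension $m(d-m)$ in the SPD cone. For every other covariance:*

1. *each SNR has exactly one zero-gap measurement subspace of dimension $m$, namely $S_\tau$, and these subspaces are pairwise distinct;*
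2. *on any schedule, suitable rank-$m$ measurements $M_k$ give $\sum_kw_k\Delta_{\tau_k}(M_k)=0$, while every single rank-$m$ measurement $M$ gives $\sum_kw_k\Delta_{\tau_k}(M)>0$.*

The proof in Appendix A.2 identifies exactly which directions two SNRs share:

$$S_\sigma\cap S_\tau=\{v\in T:\Sigma v\in T\}. \tag{3}$$

The static gap also cannot be made arbitrarily small.

**Corollary 1 (Uniform separation).** *If $\Sigma T\not\subseteq T$, then for each schedule there is $\gamma>0$ such that $\sum_kw_k\Delta_{\tau_k}(M)\ge\gamma$ whenever $\operatorname{rank}M\le m$.*

The source paper obtains such a bound for rank $m$ by minimizing over the Grassmannian. Appendix A.3 uses a dimension count.

## 4 Exact Three-Tap Repair

We recall the source paper's model on the $8\times8$ torus. Let $U$ be the cyclic shift of $\mathbb R^8$, and put $J=U+U^\top$, so that $(Jv)_j=v_{j-1}+v_{j+1}$ with indices modulo 8. Let $P\in\mathbb R^{8\times4}$ have columns $(e_{2k}+e_{2k+1})/\sqrt2$ for $k=0,\dots,3$. The target matrix and covariance are

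$$L=P\otimes P,\qquad \Sigma=\Gamma\otimes I_8,\qquad \Gamma=16(4I+J)^{-1}-I.$$

Here $\Gamma$ is the source paper's $S_0=2(\tfrac12I+\tfrac18J)^{-1}-I$. It is SPD because $2I\preceq4I+J\preceq6I$. Applying the filter $[\rho,1,\rho]$ along one axis before Haar pooling gives

$$M_\rho=\big((I+\rho J)P\big)\otimes P\in\mathbb R^{64\times16}.$$

In particular, $M_0=L$ is fixed Haar pooling. Write $R(\rho,\tau)$ and $R_X^\star(\tau)$ for the Bayes risks from $M_\rho^\top z_\tau$ and from $z_\tau$. Their difference is $\Delta_\tau(M_\rho)$.

**Theorem 2 (The unique repairing filter; source Theorem 3).** *For all $\tau>0$ and $\rho\in\mathbb R$,*

$$R(\rho,\tau)=R_X^\star(\tau)\iff\rho=\rho^\star(\tau):=\frac{8\tau}{7+25\tau}.$$

*In particular, fixed Haar pooling has a positive gap. The derivative of $\rho^\star$ is $56/(7+25\tau)^2>0$, and the subspaces $\operatorname{col}(M_{\rho^\star(\tau)})$ are pairwise distinct.*

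The source paper excludes the rank-deficient value $\rho=-1/2$, which needs no special treatment here. The proof in Appendix A.4 also explains the constants. On the only basis vectors that constrain $\rho$, the matrix $J^2$ acts as $2$, and computing $\Gamma$ amounts to rationalizing a denominator:

$$\frac{16}{4+\sqrt2}-1=\frac{25-8\sqrt2}{7}.$$

**Corollary 2 (The two separations; source Corollaries 2 and 3).** *Let $\mathcal D=\mathbb R\setminus\{-1/2\}$. On every schedule,*

$$\inf_{\rho\in\mathcal D}\sum_kw_kR(\rho,\tau_k)>\sum_kw_k\inf_{\rho\in\mathcal D}R(\rho,\tau_k).$$

*At each SNR, the least Bayes risk available after deterministic post-processing of $M_0^\top z_\tau$ is $R(0,\tau)$. This strictly exceeds $R(\rho^\star(\tau),\tau)=R_X^\star(\tau)$.*

## 5 Comparison of the Proofs

Table 1 lists what each argument requires, including the supporting criterion.

*Table 1: Ingredients of the two sets of proofs.*

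| Step | Source paper | This paper |
|---|---|---|
| Zero-gap criterion | Two trace formulas, matrix square roots, a whitened projector | One orthogonal decomposition |
| Dependence on SNR | A quotient of resolvents, injectivity on the spectrum, decomposition of invariant subspaces along eigenspaces | Subtraction of two vectors |
| Necessity of $\rho^\star$ | Frequency response of an inverse, classification of alias pairs, a rational equation | One coefficient in (6) vanishes |
| Sufficiency of $\rho^\star$ | A circulant factor with three rational eigenvalue formulas | The remaining coefficients in (5) and (6) are positive |
| Rank of $M_\rho$ | Eigenvalues of a Gram matrix | Not needed |
| Static infimum, general case | Continuity on the compact Grassmannian | One missed direction |
| Static infimum, three taps | Closed-form risk, a discriminant, a derivative, clipping to an interval | Special case of the previous row |

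## 6 Discussion and Limitations

Identity (3) uses only the affine dependence of $C_\tau$ on $\tau$ and its invertibility. It therefore holds even for matrices $\Sigma$ that cannot be diagonalized. Gaussianity enters once, to make the optimal predictors linear. For other data distributions we make no claim about Bayes risk.

The three-tap calculation relies on the grid having length eight. Its four test vectors are the real Fourier basis of the coarse grid with each entry repeated, so it rests on the same symmetry as the source paper's alias analysis. The saving comes from leaving $C_\tau$ uninverted and using $J^2v=2v$ without diagonalizing $J$. We do not revisit the source paper's local robustness result or its experiments.

## 7 Conclusion

A measurement of the target's dimension is sufficient exactly when $I+\tau\Sigma$ maps its column space onto the target subspace. Comparing two values of $\tau$ shows when that space must move. Evaluating the map on a basis finds the filter that follows it.

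## AI use statement

An AI model produced this text and its proofs. They have not been machine-verified.

## Reproducibility statement

Appendix A contains every proof, and each calculation can be checked by hand.

## A Proofs

### A.1 Proof of Lemma 1

Drop the subscript $\tau$. Since $\mathbb E[zY^\top]=L=CV$, the residual $Y-V^\top z$ is uncorrelated with $z$. Hence, for every $N\in\mathbb R^{d\times m}$,

$$\mathbb E\|Y-N^\top z\|^2=\mathbb E\|Y-V^\top z\|^2+\mathbb E\|(V-N)^\top z\|^2.$$

For centered jointly Gaussian vectors, the best linear predictor is optimal among all predictors, because its residual is uncorrelated with the observation and therefore independent of it. So the risk from $z$ is the first term on the right, and the risk from $M^\top z$ is the minimum of the sum over $N=MG$. Subtracting gives (1).

Since $C\succ0$, the gap vanishes exactly when $V=MG$ for some $G$, that is, when $\operatorname{col}(V)\subseteq\operatorname{col}(M)$. If $\operatorname{rank}M\le m$, this inclusion must be an equality. Multiplying by the invertible matrix $C$ gives the last condition in (2). ∎

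### A.2 Proof of Theorem 1

A vector $v$ lies in $S_\sigma\cap S_\tau$ exactly when

$$v+\sigma\Sigma v\in T\qquad\text{and}\qquad v+\tau\Sigma v\in T.$$

Subtracting gives $\Sigma v\in T$, and then $v\in T$. The converse is immediate, so (3) holds. The spaces $S_\sigma$, $S_\tau$ and $T$ all have dimension $m$. Therefore

$$S_\sigma=S_\tau\iff\dim\{v\in T:\Sigma v\in T\}=m\iff\Sigma T\subseteq T.$$

The last condition says $(I-P_T)\Sigma P_T=0$, whose transpose is $P_T\Sigma(I-P_T)=0$.

In an orthonormal basis extending the columns of $L$, this condition sets the $m\times(d-m)$ off-diagonal block of $\Sigma$ to zero. It thus cuts the open SPD cone by a linear subspace of codimension $m(d-m)$ containing $I$. For $0<m<d$, the exceptional set is consequently null and has open dense complement.

Outside that set the $S_\tau$ are pairwise distinct, so (2) gives item 1. For item 2, the choice $M_k=V_{\tau_k}$ makes every gap zero. A single $M$ can have $\operatorname{col}(M)=S_{\tau_k}$ for at most one $k$, so at least one of its gaps is positive. ∎

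### A.3 Proof of Corollary 1

By Theorem 1, $W=S_{\tau_1}+S_{\tau_2}$ has dimension greater than $m$. The quadratic form

$$Q(u)=w_1\|V_{\tau_1}^\top u\|^2+w_2\|V_{\tau_2}^\top u\|^2$$

vanishes only on $W^\perp$, so it is positive definite on $W$. Let $\gamma>0$ be its least eigenvalue there.

Given $M$ of rank at most $m$, choose a unit vector $u\in W$ with $M^\top u=0$. Since $C_\tau\succeq I$, every $G$ satisfies

$$\mathbb E\|(V_\tau-MG)^\top z_\tau\|^2\ge\|V_\tau-MG\|_F^2\ge\|(V_\tau-MG)^\top u\|^2=\|V_\tau^\top u\|^2.$$

By (1), $\sum_kw_k\Delta_{\tau_k}(M)\ge Q(u)\ge\gamma$. ∎

### A.4 Proof of Theorem 2

Let $E=\operatorname{col}(P)$, the space of vectors constant on each pair $\{2k,2k+1\}$. Put $F=(I+\rho J)(I+\tau\Gamma)$. The two factors commute, so $C_\tau M_\rho=(FP)\otimes P$. By (2),

$$\Delta_\tau(M_\rho)=0\iff(FE)\otimes E=E\otimes E\iff FE=E. \tag{4}$$

We evaluate $F$ on the following orthogonal basis of $E$:

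$$\begin{aligned}
h_1&=(1,1,1,1,1,1,1,1), & h_2&=(1,1,-1,-1,1,1,-1,-1),\\
h_3&=(1,1,0,0,-1,-1,0,0), & h_4&=(0,0,1,1,0,0,-1,-1).
\end{aligned}$$

Since $Jh_1=2h_1$ and $Jh_2=0$,

$$Fh_1=(1+2\rho)(1+\tfrac53\tau)\,h_1,\qquad Fh_2=(1+3\tau)\,h_2. \tag{5}$$

For $h\in\{h_3,h_4\}$ we have $U^4h=-h$, so $J^2h=2h+U^{-2}(U^4+I)h=2h$. Thus $(4I+J)(4I-J)h=14h$, which gives

$$\Gamma h=\tfrac{16}{14}(4h-Jh)-h=\tfrac17(25h-8Jh).$$

It follows that

$$\begin{aligned}
7Fh&=(I+\rho J)\big((7+25\tau)h-8\tau Jh\big)\\
&=(7+25\tau-16\tau\rho)\,h+\big((7+25\tau)\rho-8\tau\big)\,Jh.
\end{aligned} \tag{6}$$

The vector $Jh_3=(1,1,1,-1,-1,-1,-1,1)$ is not in $E$. Hence $FE=E$ forces the coefficient of $Jh$ in (6) to vanish, that is, $\rho=\rho^\star(\tau)$. Conversely, at this value $0<\rho<1$, and (5) and (6) show that $F$ multiplies each $h_i$ by a positive number. So $FE=E$, and (4) proves the stated equivalence.

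Since $\rho^\star(\tau)\ne0$, the measurement $M_0=L$ has a positive gap. By (2), $C_\tau T\ne T$. As $C_\tau$ is invertible, this implies $\Sigma T\not\subseteq T$. Theorem 1 now shows that the spaces $\operatorname{col}(M_{\rho^\star(\tau)})=S_\tau$ are pairwise distinct. The quotient rule gives the derivative of $\rho^\star$. ∎

### A.5 Proof of Corollary 2

By Theorem 2, $\inf_{\rho\in\mathcal D}R(\rho,\tau_k)=R_X^\star(\tau_k)$. Appendix A.4 shows that $\Sigma T\not\subseteq T$, and every $M_\rho$ has rank at most $16=m$. Corollary 1 therefore gives a $\gamma>0$, independent of $\rho$, with

$$\sum_kw_kR(\rho,\tau_k)\ge\gamma+\sum_kw_kR_X^\star(\tau_k).$$

This proves the first separation.

A predictor based on $\psi(M_0^\top z_\tau)$ is also a predictor based on $M_0^\top z_\tau$, and the identity map $\psi$ loses nothing. The best post-processing risk is thus $R(0,\tau)$, which exceeds $R(\rho^\star(\tau),\tau)=R_X^\star(\tau)$ by Theorem 2. ∎
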